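# Election Manipulation on Social Networks: The Approximability of Seeding When Every Voter Can Be Convinced

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator plants $B$ news articles, for or against any candidates, in a social network. She wants to increase her candidate's expected margin of victory in a plurality election. Let $\delta$ be the number of articles needed to convince the most reluctant voter. Castiglioni, Ferraioli, Gatti and Landriani proved that, with three or more candidates, any approximation is NP-hard when $B<\delta$. For $B\ge\delta$ they gave a ratio below $0.317/\delta$.

We show that hardness persists when $B\ge\delta$, and we measure it. For three candidates and fixed $\delta\ge4$, every ratio above $3/\delta$ is NP-hard, while a randomized algorithm achieves $3/(\delta+O(\sqrt\delta))$. With more candidates the same hardness holds, and we achieve $2/(\delta+O(\log\delta))$. When $B=\delta$ is part of the input, the ratio $B^{-1+\varepsilon}$ is NP-hard. Finally, when every edge transmits with probability one, $\delta$ is fixed, and there are $\ell\ge2$ opponents, the best ratio is $1/\min\{\ell,\sqrt\delta\}$ up to a factor $O(\log^3\delta)$, unless $\mathsf P=\mathsf{NP}$.

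## 1. Introduction

A political campaign on a social network can help its candidate in two ways. It can win voters over, or it can push the supporters of a strong opponent towards a weak one. The second option may be far cheaper, since a voter can be almost indifferent between two opponents and still dislike the manipulator's candidate. It is also risky, since too large a transfer creates a new front-runner. We ask how much of this cheaper option an efficient manipulator can exploit.

### 1.1. Main Related Works

Wilder and Vorobeychik [12] studied election control under the independent cascade model of Kempe, Kleinberg and Tardos [9]. They obtained constant approximations for the margin of victory when all seeds send one message about one candidate. Corò et al. [6] obtained constant approximations for scoring rules under linear threshold diffusion.

Castiglioni, Ferraioli, Gatti and Landriani [4] introduced the model used here, in which voters have numerical scores and seeds may send different messages. Their main result on seeding is a dichotomy.

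- If $B<\delta$ and there are at least three candidates, no approximation is possible unless $\mathsf P=\mathsf{NP}$ [4, Theorem 1].
- If $B\ge\delta$, a greedy algorithm has ratio $\frac{B-\delta+1}{2\delta B}(1-\frac1e)$ [4, Theorem 4].

They ask whether this ratio can be improved. Their journal version [5] describes the tractable case through the numbers of voters who can and cannot be convinced. The reduction behind their Theorem 1 relies on voters who cannot be convinced. To our knowledge, no hardness growing with $\delta$ has been published for this problem when $B\ge\delta$.

With two candidates there are no transfers between opponents, and the problem is close to the target-side budget allocation of Alon, Gamzu and Tennenholtz [1]. We consider three or more candidates throughout.

### 1.2. Original Contributions

We extend the hardness side of the dichotomy to $B\ge\delta$ and give algorithms that match or nearly match it. Table 1 lists the results. There, $\ell$ is the number of opponents and $\mu=\min\{\ell,\sqrt\delta\}$. An edge is *sure* if it has probability one.

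| Setting (always $B\ge\delta$) | Achievable ratio | NP-hard ratio |
|---|---|---|
| 3 candidates, $\delta\ge4$ fixed | $3/(\delta+O(\sqrt\delta))$ (Cor. 1) | above $3/\delta$ (Thm 1) |
| 4 or more candidates, $\delta\ge4$ fixed | $2/(\delta+O(\log\delta))$ (Cor. 1) | above $3/\delta$ (Thm 1) |
| 3 or more candidates, $B=\delta$ in the input | $2/(B+O(\log B))$ (Thm 3) | $B^{-1+\varepsilon}$ (Thm 2) |
| sure edges, $\delta$ fixed | $\Omega(1/(\mu\log^3\delta))$ (Thm 6) | $50/\mu$, if $\mu\ge50$ (Thm 5) |

*Table 1: Our results. The algorithms in the first three rows sample the network and are therefore randomized.*

For three candidates, this determines the optimal ratio asymptotically in $\delta$, including its leading constant. The third row shows that little changes at the transition point $B=\delta$: the problem remains hard within a factor almost linear in the budget. The last row shows that the $1/\delta$ barrier needs random edges.

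As in [4], our reductions exploit the danger of moving too many votes between opponents. The new difficulty is that a node with a large audience can now simply be used to convert that audience. We therefore build gadgets in which every node has a small expected audience, but rare and very large cascades spoil the transfer. The high variance of critical cascades was used for a different purpose, the study of sample complexity, by Sadeh, Cohen and Kaplan [11].

### 1.3. Structure of the Paper

Section 2 recalls the model. Section 3 treats arbitrary edge probabilities, and Section 4 treats sure edges. Section 5 lists the remaining gaps. Two auxiliary lemmas are proved in Appendix A.

## 2. Model and Problem Statement

We use the model of [4]. The candidates are $c_0,\dots,c_\ell$, with $\ell\ge2$. The manipulator supports $c_0$, and the others are *opponents*. The $n$ voters are the nodes of a directed graph $G=(V,E,p)$ with edge probabilities $p$.

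Voter $v$ gives distinct scores $\pi_v(i)\in\mathbb N$ to the candidates and votes for the highest. Let $V_{c_i}$ be the set of initial voters of $c_i$, and let $n_i=|V_{c_i}|$. We number the opponents so that $n_1\ge n_2\ge\cdots$.

### 2.1. Diffusion and Preference Revision

A *solution* $M$ assigns a message $m_s\in\mathbb Z^{\ell+1}$ to each node $s$. The message consists of $|m_s|=\sum_i|m_s(i)|$ *articles*, and we require $\sum_s|m_s|\le B$. Nodes with nonzero messages are *seeds*. We write $\mathbf e_i$ for one positive article on $c_i$.

The *live graph* $H$ contains each edge independently with its probability. A seed *reaches* itself and every node to which it has a path in $H$. Each voter adds to her scores the messages of all seeds that reach her. Ties go to the candidate she initially ranked lower.

### 2.2. Election Control Problem

The *margin of victory* is the tally of $c_0$ minus the largest tally of an opponent. Let $\Delta(M,H)$ be the increase of this margin caused by $M$.

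**Definition 1** (Election-Control-by-Seeding, ECS). Given the network, the scores and $B$, find a solution maximizing the *value* $\mathbb E_H[\Delta(M,H)]$.

A $\rho$-approximation has value at least $\rho\cdot\mathrm{OPT}$. Put
$$\delta_v=\max_i\pi_v(i)-\pi_v(0),\qquad \delta=\max_v\delta_v .$$
A voter switches to $c_0$ only if she receives at least $\delta_v$ articles. She does switch if she receives at least $\delta_v$ positive articles on $c_0$ and nothing else. **We assume $2\le\delta\le B$ throughout.**

For a given solution, let $X$ be the number of voters who switch to $c_0$. Let $Q$ be $n_1$ minus the largest final tally of an opponent. Then
$$\Delta\le X+Q. \tag{1}$$

## 3. Seeding Complexity

### 3.1. Inapproximability Results

Our reductions use two kinds of voters. Let $K=B+\ell$.

- A *loyal* voter gives $K$ to $c_0$ and distinct scores below $\ell$ to the opponents. She votes for $c_0$ under every solution.
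- For opponents $c\ne c'$ and $1\le t<\delta$, a *$(c\to c')$-voter with gap $t$* gives $K+\delta$ to $c$, $K+\delta-t$ to $c'$, $K$ to $c_0$, and distinct scores below $\ell$ to the others.

A $(c\to c')$-voter always votes for $c$, $c'$ or $c_0$, and for $c_0$ only if she receives at least $\delta$ articles. She ends up preferring $c'$ to $c$ exactly when the total message $m$ she receives has $m(c')-m(c)\ge t$.

We start with the gadget that produces rare large cascades.

**Definition 2** (Trap). A *trap of depth $\tau\ge2$* has a root, forming layer 0, and layers $1,\dots,\tau$ of $\tau^3$ nodes each. Each node has an edge of probability $\tau^{-3}$ to every node of the next layer. The nodes of layer $\tau$ are the *exits*.

**Lemma 1.** *Every node of a trap reaches at most one exit in expectation. The root reaches at least $1-1/\tau$ exits in expectation, but it reaches some exit with probability at most $4/\tau$.*

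The proof is in Appendix A. Traps let us simulate voters of negative weight.

**Definition 3** (Signed system). A *signed system* has a set $\mathcal S$ of *sources*, an integer threshold $t\ge1$, and a list of *groups*. Group $j$ has a set $S_j\subseteq\mathcal S$ and a positive integer weight $w_j$, and is either a *reward* or a *penalty*. It is *active* under $z\in\mathbb Z^{\mathcal S}$ if $\sum_{s\in S_j}z_s\ge t$.

Suppose that $t<\delta$ and that the sources carry messages $m_s$. Group $j$ has *type* $i$ if a $(c_1\to c_2)$-voter with gap $t$ votes for $c_i$ after receiving the messages of $S_j$. With $z_s=m_s(2)-m_s(1)$, we have:

- a group of type 2 is active;
- an active group has type 0 or 2;
- a group of type 0 has $\sum_{s\in S_j}|m_s|\ge\delta$.

Let $R_i$ and $P_i$ be the total weights of the rewards and of the penalties of type $i$. Define
$$\Gamma=2R_0+R_2+P_0-P_2+1 .$$

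**Lemma 2.** *Take a signed system of total weight $w$, and integers $t<\delta\le B$, $1\le\gamma\le w$ and $\ell\ge2$. Let $W=4B$. In time polynomial in $|\mathcal S|,w,B,\ell$, one can build an acyclic ECS instance with parameters $B,\delta,\ell$, whose nodes include $\mathcal S$, such that:*

*(a) Suppose the indicator vector of at most $B$ sources activates reward weight exactly $\gamma$ and penalty weight $P$. Then $\mathrm{OPT}\ge W(\gamma-P)$.*

*(b) Every solution has value at most $W\Gamma$, where $\Gamma$ is computed from its messages at the sources.*

*Proof.* Let $\tau=18Ww^2$. All non-loyal voters below have gap $t$.

For each reward $j$, create $Ww_j$ $(c_1\to c_2)$-voters, with sure edges to them from every source in $S_j$. For each penalty $j$, create $Ww_j$ traps of depth $\tau$, with sure edges to their roots from every source in $S_j$. Exits are $(c_1\to c_2)$-voters. Sources and all other trap nodes are loyal. Finally, add isolated $(c_1\to c_2)$- or $(c_2\to c_1)$-voters so that $n_1-n_2=2W\gamma$.

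Suppose that $X$ voters move from $c_1$ to $c_0$, that $Y$ move from $c_1$ to $c_2$, and that nobody else moves. Then
$$\Delta=X+\min\{X+Y,\;2W\gamma-Y\}. \tag{2}$$

**(a)** Let each chosen source send $-\mathbf e_1$. Then $X=0$ and $Y=W\gamma+Y'$, where $Y'$ counts the reached exits of active penalties. By (2), $\Delta=W\gamma-Y'$. By Lemma 1, $\mathbb EY'\le WP$.

**(b)** A node that is not a source reaches at most one non-loyal voter in expectation. Changing one vote changes the margin by at most 2. Hence deleting all seeds outside $\mathcal S$ lowers the value by at most $2B=W/2$.

After this deletion, (2) holds with $X=WR_0+X'$ and $Y=WR_2+Y'$, where $X'$ and $Y'$ count exits. Let $F$ be the event that some root reaches an exit. Outside $F$ we have $X'=Y'=0$, and we bound the minimum in (2) by its first term. On $F$ we bound it by its second term. In both cases,
$$\Delta\le 2WR_0+WR_2+X'-Y'+2W\gamma\,\mathbf 1_F .$$
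Lemma 1 gives $\mathbb EX'\le WP_0$, $\mathbb EY'\ge WP_2-Ww/\tau$ and $\Pr[F]\le4Ww/\tau$. Therefore
$$\mathbb E\Delta\le W(\Gamma-1)+9W^2w^2/\tau=W(\Gamma-1)+W/2 .$$
Adding the $W/2$ lost in the deletion proves (b). ∎

The quantity $\Gamma$ is computable in deterministic polynomial time. Our reductions can therefore test the output of an approximation algorithm without computing its expected value.

We reduce from the following problem.

**Definition 4** ($h$-ary Label-Cover). An instance is an $h$-uniform, $r$-regular hypergraph $(U,\mathcal E)$ with maps $\varphi_{e,u}:\Sigma\to\Sigma'$ for $u\in e\in\mathcal E$. A labeling $x:U\to\Sigma$ *strongly satisfies* $e$ if the $h$ values $\varphi_{e,u}(x(u))$ are all equal. It *weakly satisfies* $e$ if two of them are equal.

For all fixed $h\ge2$ and $\xi>0$, it is NP-hard to distinguish instances where some labeling strongly satisfies every hyperedge from instances where no labeling weakly satisfies more than a $\xi$ fraction [3, Proposition 3.2]. Reductions of this kind to coverage problems go back to Feige [7].

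We associate with an instance a signed system with sources $U\times\Sigma$ and threshold 1.

- Each $u\in U$ gives a reward of weight $r$ on $\{u\}\times\Sigma$.
- Each $(e,y)\in\mathcal E\times\Sigma'$ gives a penalty of weight 1 on $\{(u,x):u\in e,\ \varphi_{e,u}(x)=y\}$.

Every source lies in one reward and $r$ penalties. Put $\gamma=r|U|=h|\mathcal E|$. The next lemma is proved in Appendix A.

**Lemma 3.** *For fixed $h\ge2$ and $\eta>0$, it is NP-hard to distinguish the following cases.*

***Yes:*** *The indicator vector of some $|U|$ sources activates all rewards and exactly $\gamma/h$ penalties.*

***No:*** *Let $\Lambda$ be any set of at most $2|U|$ sources, $z$ any integer vector supported in $\Lambda$, and $U'$ any set of vertices whose rewards are active. Then at least $r|U'|-\eta\gamma$ active penalties $j$ satisfy $S_j\cap\Lambda\subseteq\{u\}\times\Sigma$ for some $u\in U'$.*

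**Theorem 1.** *Fix $\delta\ge4$, $\ell\ge2$ and $\rho>3/\delta$. Unless $\mathsf P=\mathsf{NP}$, ECS has no polynomial-time $\rho$-approximation on acyclic instances with these parameters and $B\ge\delta$.*

*Proof.* Apply Lemma 2 to the system of Lemma 3, with $h\ge\delta$ and $B=|U|\ge h$.

**(Yes)** Lemma 2(a) gives $\mathrm{OPT}\ge W\gamma(1-1/h)$. By Lemma 2(b), a $\rho$-approximation has $\Gamma\ge\rho\gamma(1-1/h)$.

**(No)** Take any solution. Call $u\in U$ *rich* if the sources in $\{u\}\times\Sigma$ carry at least $\delta$ articles in total. There are at most $B/\delta$ rich vertices, and only their rewards can have type 0. Let $U'$ be the set of non-rich vertices whose rewards have type 2. Then
$$2R_0+R_2\le 2rB/\delta+r|U'|=2\gamma/\delta+r|U'| .$$
Each article is seen by $r$ penalties, so $P_0\le rB/\delta=\gamma/\delta$.

Apply Lemma 3 with $\Lambda$ the set of seeded sources. The penalties it provides are active and see fewer than $\delta$ articles, so they have type 2. Thus $P_2\ge r|U'|-\eta\gamma$. Since $\gamma\ge h$, we obtain
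$$\Gamma\le\gamma\,(3/\delta+\eta+1/h).$$

For large $h$ and small $\eta$, the value of $\Gamma$ separates the two cases. ∎

Theorem 1 keeps $\delta$ constant. We next consider the transition point $B=\delta$.

**Theorem 2.** *Fix $\ell\ge2$ and $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, ECS has no polynomial-time $B^{-1+\varepsilon}$-approximation on acyclic instances with $B=\delta$.*

*Proof.* For every small fixed $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\eta}$ from those with independence number at most $N^\eta$ [8, 13]. Put $\alpha=\lceil N^\eta\rceil$ and $J=\lceil N^{1-\eta}\rceil$.

The sources are the vertices, and the threshold is 2. Each pair of vertices is a reward of weight 1. Each edge is a penalty of weight $\alpha$. Each single vertex is a penalty of weight $N$. Apply Lemma 2 with $B=\delta=N$ and $\gamma=\binom J2$.

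**(Yes)** An independent set of size $J$ activates reward weight $\gamma$ and no penalty. Hence a $\rho$-approximation has $\Gamma\ge\rho\gamma$.

**(No)** Take any solution. Each source lies in groups of total weight at most $3\alpha N$. Since $B=\delta$, it follows that $R_0+P_0\le3\alpha N$.

Let $I=\{s:z_s=1\}$ and $I'=\{s:z_s\ge2\}$, and let $e(I)$ count the edges inside $I$. An active pair lies in $I$ or meets $I'$. The edges inside $I$ and the single vertices of $I'$ are active penalties. Thus
$$R_2\le\binom{|I|}2+N|I'|,\qquad P_2\ge\alpha\, e(I)+N|I'|-P_0 .$$
Turán's theorem gives $\alpha\,(2e(I)+|I|)\ge|I|^2$. Hence $R_2-P_2\le\alpha N/2+P_0$, and so $\Gamma\le7\alpha N$.

Since $7\alpha N/\gamma=O(N^{-1+3\eta})$, any $\eta<\varepsilon/3$ separates the two cases for large $N$. ∎

### 3.2. Approximation Results

Put $k=\lfloor B/\delta\rfloor$ and $\kappa=B/k$, so that $\delta\le\kappa<2\delta$. To *convert from* a set of at most $k$ nodes means to let each of them send $\delta\mathbf e_0$. Every reached voter then votes for $c_0$. This is the type of solution used in [4].

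Each of our algorithms builds a polynomial list of solutions and returns the best one. We write $A$ for its value. The list always includes converting from one voter outside $V_{c_0}$, so $A\ge1$.

**Sampling.** There are at most $(2B+1)^{n(\ell+1)}$ solutions, and $|\Delta|\le2n$. By Hoeffding's inequality, polynomially many sampled live graphs estimate all their values within $1/(4n+2)$, with probability at least $1-2^{-n}$.

We run the algorithms on the uniform distribution over this sample, where expectations can be computed exactly. The proofs below hold for every distribution of $H$. Since $A\ge1$ and $\mathrm{OPT}\le2n$, returning to the true distribution increases $\mathrm{OPT}/A$ by at most 1.

**Greedy sets.** For $Z\subseteq V$, let $N_Z(S)$ be the number of voters of $Z$ reached from $S$. Write $N_i(S)$ when $Z=V_{c_i}$. The functions $\mathbb EN_Z(S)$ and $\mathbb E\min\{N_Z(S),g\}$, for $g\ge0$, are monotone and submodular and vanish at $\emptyset$.

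For any such function $f$, the set $S$ chosen in $j$ greedy steps satisfies $f(S)\ge(1-e^{-j/b})f(T)$ whenever $|T|\le b$ [10]. Here we take $S=V$ if $j\ge n$. Since $1/(1-e^{-x})\le1+1/x$,
$$f(T)\le(1+b/j)\,f(S). \tag{3}$$

Fix an optimal solution $M^*$ with seed set $S^*$, so $|S^*|\le B$. In the analysis of our algorithms, $X$ and $Q$ refer to $M^*$. The following lemma uses only the standard techniques of subsampling and grouping by powers of two.

**Lemma 4.** *(a) Let $N_Z^{t}$ count the voters of $Z$ who receive at least $t$ articles under $M^*$. If $S$ is chosen in $j$ greedy steps for $\mathbb EN_Z$, then*
$$\mathbb EN_Z^{t}\le2\Big(1+\frac B{jt}\Big)\mathbb EN_Z(S).$$

*(b) One can add $O(\log\delta)$ solutions to the list so that $\mathbb EX\le10(1+\log_2\delta)A$.*

*Proof.* (a) Make $j$ independent draws. Each picks $s$ with probability $|m^*_s|/B$, and nothing with the remaining probability. Given $H$, a voter counted by $N_Z^t$ is reached from the drawn set with probability at least $1-e^{-jt/B}$. So some set $T$ of at most $j$ nodes has $\mathbb EN_Z(T)\ge(1-e^{-jt/B})\,\mathbb EN_Z^t$. Apply (3) with $b=j$.

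(b) For each power of two $t\le\delta$, let
$$Z=\{v:t\le\delta_v<2t\},\qquad d=\min\{2t,\delta\},\qquad j=\lfloor B/d\rfloor\ge B/(4t).$$
Let the $j$ greedy seeds for $\mathbb EN_Z$ send $d\,\mathbf e_0$. This solution has value at least $\mathbb EN_Z(S)$, so (a) gives $\mathbb EN_Z^t\le10A$. Every voter counted by $X$ is counted by one of these variables $N_Z^t$. ∎

All our lists include the solutions of Lemma 4(b). By (1), it remains to bound $Q$.

**Theorem 3.** *For $B\ge\delta\ge2$ and any number of candidates, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a $\rho$-approximation to ECS with*
$$\rho=\frac{2}{\kappa+O(\log\delta)} .$$

*Proof.* Let
$$f(S)=\mathbb E\big[N_1(S)+N_2(S)+\min\{N_1(S),\,n_1-n_2\}\big].$$
Converting from $S$ gives $c_0$ at least $N_1(S)+N_2(S)$ new votes. It leaves every opponent with at most $\max\{n_1-N_1(S),n_2\}$ votes. Its value is therefore at least $f(S)$. We list this solution for the set chosen in $k$ greedy steps. By (3), $f(S^*)\le(1+\kappa)A$.

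Only reached voters change their votes. Hence $Q\le N_1(S^*)$ and $Q\le n_1-n_2+N_2(S^*)$. Together these give
$$Q\le N_2(S^*)+\min\{N_1(S^*),n_1-n_2\}.$$
Adding the first inequality yields $2\,\mathbb EQ\le f(S^*)$. By (1) and Lemma 4(b), $\mathrm{OPT}\le(\kappa/2+O(\log\delta))A$. ∎

With three candidates, we also try a cheap campaign against the leading opponent. If that campaign fails by moving too many votes, then its seeds have a large audience, and converting from them is correspondingly more profitable.

**Theorem 4.** *For $B\ge\delta\ge2$ and three candidates, a randomized polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a $\rho$-approximation to ECS with*
$$\rho=\frac{3}{\kappa+O(\sqrt\delta)} .$$

*Proof.* Let $g=(n_1-n_2)/2$ and $t=\lfloor\sqrt\delta\rfloor$. Let $L$ count the voters who leave $c_1$ under $M^*$, so $Q\le L$. The two opponents together keep at least $n_1+n_2-X$ votes, so $Q\le g+X/2$. By (1),
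$$\mathrm{OPT}\le\tfrac32\,\mathbb EX+\mathbb E\min\{L,g\}.$$

Let $Z$ be the set of voters of $c_1$ whose two highest scores differ by at most $t$, and let $Z'=V_{c_1}\setminus Z$. A voter of $Z'$ leaves $c_1$ only if she receives more than $t$ articles. Hence $L\le N_Z(S^*)+N_{Z'}^t$.

We list converting from the $k$ greedy seeds for $\mathbb EN_{Z'}$. Lemma 4(a) then gives $\mathbb EN_{Z'}^t\le2(1+\kappa/t)A=O(\sqrt\delta)A$. With $f(S)=\mathbb E\min\{N_Z(S),g\}$, we obtain
$$\mathrm{OPT}\le f(S^*)+O(\sqrt\delta)\,A. \tag{4}$$

Let $S$ be chosen in $tk$ greedy steps for $f$. By (3), $f(S^*)\le(1+\kappa/t)f(S)$. We use $S$ in two ways.

First, let every node of $S$ send $-t\,\mathbf e_1$. This costs at most $t^2k\le B$. Only voters of $c_1$ move, and their number $J$ satisfies $N_Z(S)\le J\le N_1(S)$. The margin increases by at least $\min\{J,2g-J\}=2\min\{J,g\}-J$. Hence
$$A\ge2f(S)-\mathbb EN_1(S). \tag{5}$$

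Second, split $S$ into at most $t$ blocks of size at most $k$, and list converting from each block. A block $S'$ increases the margin by at least $N_1(S')+\min\{N_Z(S'),g\}$. Both terms are subadditive in $S'$, so summing over the blocks gives
$$tA\ge\mathbb EN_1(S)+f(S). \tag{6}$$

Adding (5) and (6) gives $3f(S)\le(t+1)A$. Therefore
$$f(S^*)\le\tfrac13(t+1)(1+\kappa/t)A=\big(\kappa/3+O(\sqrt\delta)\big)A,$$
and (4) completes the proof. ∎

Let $\rho^*(\ell,\delta)$ be the supremum of the ratios achievable in randomized polynomial time, with bounded error probability, on instances with fixed $\ell,\delta$ and $B\ge\delta$.

**Corollary 1.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for all $\delta\ge4$ and $\ell\ge2$,*
$$\frac3{\delta+O(\sqrt\delta)}\le\rho^*(2,\delta)\le\frac3\delta,\qquad \frac2{\delta+O(\log\delta)}\le\rho^*(\ell,\delta)\le\frac3\delta .$$

*Proof.* The upper bounds follow from the reduction of Theorem 1. If $B<\delta^2$, there are polynomially many solutions, and we list them all. Otherwise $k\ge\delta$, so $\kappa<\delta(k+1)/k\le\delta+1$, and Theorems 3 and 4 apply. ∎

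## 4. Seeding Complexity with Sure Edges

The reduction of [4, Theorem 1] uses only sure edges, whereas traps need random ones. In this section every edge is sure, so values can be computed exactly. Recall that $\mu=\min\{\ell,\sqrt\delta\}$.

### 4.1. Inapproximability Results

Additional candidates can take over part of the role of traps.

**Theorem 5.** *Fix $\ell$ and $\delta$ with $\mu\ge50$. Unless $\mathsf P=\mathsf{NP}$, ECS has no polynomial-time $(50/\mu)$-approximation on instances with these parameters, sure edges and $B\ge\delta$.*

*Proof.* Let $q=\lfloor\mu/3\rfloor\ge\mu/4$. Among the opponents, choose a *hub* $c_*$ and candidates $a_1,\dots,a_q,b_1,\dots,b_q$. Take two disjoint copies of the system of Lemma 3, with $h=\delta$ and $\eta=1/q$. Put $B=2|U|\ge\delta$ and $W=4q$.

Sources are loyal. For each group $j$ of each copy, and each $i\le q$, create $Ww_j$ voters with gap 1 and with edges to them from every source in $S_j$. Their kinds are as follows.

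| | reward | penalty |
|---|---|---|
| first copy | $a_i\to c_*$ | $b_i\to c_*$ |
| second copy | $c_*\to b_i$ | $c_*\to a_i$ |

Add isolated voters of these kinds so that every $a_i$ has the same tally $T$, while the hub and every $b_i$ have $T-2W\gamma$.

**(Yes)** The $|U|$ sources of Lemma 3 each send one article on the hub, positive in the first copy and negative in the second. The hub gains as many votes as she loses. Each $a_i$ loses $W\gamma(1-1/h)$ votes, and each $b_i$ gains that many. Hence $\mathrm{OPT}\ge W\gamma/2$.

**(No)** Take any solution. Seeds that are not sources reach only themselves. Deleting them lowers the value by at most $2B\le W\gamma/q$, so we analyze the solution that remains.

Each source reaches $2qWr$ non-loyal voters. Since $\delta\ge9q^2$, the number of voters who switch to $c_0$ is
$$X\le 2qWrB/\delta=4qW\gamma/\delta\le W\gamma/q .$$

Call a $(c\to c')$-voter *flipped* if she ends up preferring $c'$ to $c$. Suppose first that all articles concern the hub. Then the flipped voters are those of the active groups, for $z_s=m_s(c_*)$ in the first copy and $z_s=-m_s(c_*)$ in the second. By Lemma 3, flipped reward voters outnumber flipped penalty voters by at most $2qW\eta\gamma=2W\gamma$.

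An article on another candidate can affect the flipped status of at most $Wr$ voters. All such articles together therefore add at most $BWr=2W\gamma$ to this difference.

Let $R$ and $P$ count the reward and penalty voters who vote for their second choice. A flipped voter votes for her second choice or for $c_0$. Thus $R-P\le4W\gamma+X$.

Let $\Psi$ be the hub's tally plus twice the total tally of the $a_i$. Initially $\Psi=(2q+1)T-2W\gamma$. A move to the second choice lowers $\Psi$ by 1 for a reward voter, and raises it by 1 for a penalty voter. A move to $c_0$ lowers it by at most 2. Some opponent has at least $\Psi/(2q+1)$ votes, so
$$Q\le\frac{2W\gamma+2X+R-P}{2q+1}\le\frac{3W\gamma}q+X .$$

By (1), and counting the deleted seeds, $\mathrm{OPT}\le6W\gamma/q$. The ratio between the two cases is at most $12/q<50/\mu$. ∎

### 4.2. Approximation Results

Our algorithm repeatedly attacks all opponents whose tallies exceed some level. We analyze it with a quadratic potential, in the spirit of the local flow balancing of Awerbuch and Leighton [2].

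**Theorem 6.** *For every fixed $\delta\ge2$, ECS with sure edges, $B\ge\delta$ and any number of candidates has a deterministic polynomial-time $\Omega(1/(\mu\log^3\delta))$-approximation. The hidden constant is absolute.*

*Proof.* In this proof we round $\mu$ up to an integer, so $\mu\le\delta$. If $B\ge n\delta$, we convert everybody. If $B$ is below a constant $B_0(\delta)$, chosen later, we enumerate all solutions. Assume that neither case occurs.

By (1) and Lemma 4(b), it suffices to prove $Q=O(\mu\log^3\delta)A$. We may thus assume $Q\ge\mu A$. The algorithm tries every value in $\{1,\dots,n\}$ for $Q$, and we analyze the run with the correct one. Put
$$L=\lceil\log_2(48\delta)\rceil,\qquad\lambda=L+2,\qquad\beta=\frac{Q}{1536\,\mu\lambda^3}.$$

**Preprocessing.** Let $Z=V\setminus V_{c_0}$. List converting from the $k$ greedy seeds for $N_Z$. By (3), any $B$ nodes reach at most $(1+\kappa)A\le3\delta A$ voters of $Z$.

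The run starts by converting from the first $\lfloor B/(2\delta)\rfloor$ of these seeds, at cost at most $B/2$. Call the voters of $Z$ whom they do not reach *free*. From now on we add only negative articles on opponents, so all other voters stay with $c_0$.

Let $\sigma$ be the largest number of free voters reached by one node. Greedy marginal gains do not increase, so $\sigma\le4\delta A/B\le4\delta Q/B$. Moreover, $\beta/Q$ is bounded below by a positive function of $\delta$. Hence we can choose $B_0(\delta)$ so that
$$\sigma\le\beta\,2^{-L-1},\qquad 2\sigma^2\le\frac{Q\beta}{768\,\mu\lambda^2B},\qquad 24\mu\delta\le\frac B4. \tag{7}$$

**Steps.** For an opponent $c$ with current tally $\nu_c$, let $y_c=\max\{0,\nu_c-n_1+\beta\}$. Let $y_{c_0}=0$. Initially $y_c\le\beta$ for all $c$.

A *step* $(s,\theta,d)$ consists of a node $s$, a level $0\le\theta\le\beta-\sigma$ and an integer $1\le d\le2\delta$. It adds to the message of $s$ exactly $d$ negative articles on each candidate with $y_c>\theta$. There are polynomially many distinct steps.

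A step moves at most $\sigma$ voters, each from a candidate with $y_c>\theta$ to one with $y_c\le\theta$. It therefore preserves the bound $y_c\le\beta$. Its *progress* is the sum of $y_c-y_{c'}$ over the voters it moves from $c$ to $c'$, with $y$ evaluated before the step. Every term of this sum is positive.

While $\max_cy_c>\beta/2$, the algorithm takes a step of largest progress per unit of cost. It discards the run if no step makes progress or if the budget is exceeded. Otherwise it lists the result.

**Claim.** *Suppose that the current solution costs at most $B$ and $\max_cy_c>\beta/2$. Then at most $12\mu$ candidates have $y_c>0$, and some step has progress per unit of cost at least*
$$\frac{Q\,\|y\|_1}{384\,\mu\lambda^2B}.$$

For a free voter $v$, let $c(v)$ be her current vote and $c^*(v)$ her vote under $M^*$. These differ only if one of the two solutions reaches her. So they differ for at most $6\delta A$ free voters.

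A candidate with $y_c>0$ currently has at least $n_1-Q/2$ free voters, and has at most $n_1-Q$ under $M^*$. The number of such candidates is therefore at most $\min\{\ell,12\delta A/Q\}\le12\mu$. With $D_v=y_{c(v)}-y_{c^*(v)}$, the same comparison gives
$$\sum_{v\text{ free}}D_v\ge Q\|y\|_1/2 .$$
Call $v$ *steep* if $D_v\ge\beta2^{-L}$. The other voters contribute at most $6\delta A\beta2^{-L}\le Q\beta/8\le Q\|y\|_1/4$ to this sum. So the steep voters contribute at least $Q\|y\|_1/4$.

Write the difference between $M^*$ and the current solution as at most $2B$ signed articles. An article at node $s$ on candidate $b$ *proposes* all steps $(s,\theta,d)$ in which $d<2\delta$ is a power of two and
$$\theta\in\{y_b\}\cup\{y_b-\beta2^{-i}:0\le i\le L\}.$$
There are at most $2B\lambda^2$ proposals, counted with multiplicity.

Fix a steep voter $v$. Let $r_v\ge1$ count the articles of the difference that reach $v$ and concern $c(v)$ or $c^*(v)$. These articles reverse her preference between the two candidates. Hence lowering $c(v)$ by $r_v$ would put it below $c^*(v)$ in her ranking. Lowering it by $\delta$ would put it below $c_0$. Let $d_v$ be the least power of two that is at least $\min\{r_v,\delta\}$, so $d_v<2\min\{r_v,\delta\}$.

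Each of these $r_v$ articles proposes a step with $d=d_v$ and
$$y_{c^*(v)}\le\theta\le y_{c(v)}-D_v/2 .$$
If the article concerns $c^*(v)$, take $\theta=y_{c^*(v)}$. If it concerns $c(v)$, take the index $i$ with $D_v/2<\beta2^{-i}\le D_v$. In both cases $0\le\theta\le\beta-\sigma$ by (7), so the level is allowed.

Such a step lowers all candidates above level $\theta$ equally, and $c(v)$ is the best of them for $v$. It does not lower $c^*(v)$ or $c_0$. So it moves $v$, who contributes at least $D_v/2$ to its progress. Consequently,
$$\sum_{\text{proposals}}\frac{\text{progress}}d\ \ge\sum_{v\text{ steep}}\frac{r_vD_v}{2d_v}\ \ge\ \frac{Q\|y\|_1}{16}.$$
A step costs at most $12\mu d$. Averaging over the proposals proves the Claim.

**Termination.** Let $\Phi=\sum_cy_c^2$. If a step changes the tallies by $\xi_c$, then $\Phi$ increases by at most
$$\sum_c(2y_c\xi_c+\xi_c^2)\le-2\cdot\text{progress}+2\sigma^2 .$$
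By the Claim and (7), the chosen step has progress at least $2\sigma^2$. So $\Phi$ falls by at least the progress. Since $\|y\|_1\ge\Phi/\beta$, a chosen step of cost $x$ multiplies $\Phi$ by at most $1-4\lambda x/B\le e^{-4\lambda x/B}$.

If the loop is entered, then initially $\Phi\le12\mu\beta^2$. Whenever another step is needed, $\Phi>\beta^2/4$. At that moment the earlier steps have cost at most $B\ln(48\mu)/(4\lambda)\le B/4$. The next step costs at most $24\mu\delta\le B/4$.

By induction, the run stays within the budget and is never discarded. Each step costs at least 1, so there are at most $B<n\delta$ steps. At the end every opponent has at most $n_1-\beta/2$ votes, and $c_0$ has lost none. Hence $A\ge\beta/2$, that is, $Q\le3072\,\mu\lambda^3A$. ∎

## 5. Conclusions and Future Work

Being able to convince any single voter does not make seeding easy. With three candidates and fixed $\delta\le B$, the best ratio is $(3-o(1))/\delta$ as $\delta$ grows, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This hardness comes from uncertainty in the diffusion. With sure edges and a fixed number of candidates, the loss is only polylogarithmic in $\delta$.

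Two gaps remain. With four or more candidates, we place the leading constant only between 2 and 3. With sure edges, our bounds differ by a factor $O(\log^3\delta)$. It would also be interesting to know whether Theorem 1 holds on undirected networks.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $N=\tau^3$. A node of layer $i$ has $N^{\tau-i}$ paths to the exits, each live with probability $N^{-(\tau-i)}$. This proves the first statement.

Let $Z_i$ count the nodes of layer $i$ reached from the root. Given $Z_i$, the variable $Z_{i+1}$ is binomial with parameters $N$ and $1-(1-1/N)^{Z_i}$. Therefore
$$Z_i-\frac{Z_i^2}{2N}\le\mathbb E[Z_{i+1}\mid Z_i]\le Z_i,\qquad\mathbb E[Z_{i+1}^2\mid Z_i]\le Z_i^2+Z_i .$$
Starting from $Z_0=1$, we get $\mathbb EZ_i\le1$ and $\mathbb EZ_i^2\le i+1$. Hence $\mathbb EZ_\tau\ge1-\tau^2/N=1-1/\tau$.

The variable $Z_{i+1}$ is at most the number of live edges leaving the reached nodes of layer $i$. So $(Z_i)$ is stochastically dominated by a Galton–Watson process with offspring distribution $\mathrm{Bin}(N,1/N)$. Let $p_i$ be the probability that this process survives $i$ generations. The Bonferroni inequalities and $p_i\le1$ give
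$$p_{i+1}=1-\Big(1-\frac{p_i}N\Big)^N\le p_i-\frac{N-1}{2N}p_i^2+\frac{(N-1)(N-2)}{6N^2}p_i^3\le p_i-\frac{p_i^2}4 .$$
Thus $1/p_{i+1}\ge1/p_i+1/4$, and $p_\tau\le4/\tau$. ∎

**Proof of Lemma 3.** Let $T=4h/\eta$, and use $h$-ary Label-Cover with $\xi=\eta/(2T^2)$.

**(Yes)** Suppose that $x$ strongly satisfies every hyperedge. The sources $(u,x(u))$ activate every reward, and exactly one penalty for each of the $\gamma/h$ hyperedges.

**(No)** Let $\Lambda_u=\{x:(u,x)\in\Lambda\}$. Say that $e$ *collides* if the sets $\varphi_{e,u}(\Lambda_u)$, for $u\in e$, are not pairwise disjoint.

At most $2|U|/T$ vertices have $|\Lambda_u|>T$. They meet at most $2h|\mathcal E|/T=\eta|\mathcal E|/2$ hyperedges. Now label each vertex independently and uniformly from $\Lambda_u$, or arbitrarily if this set is empty. A colliding hyperedge that avoids those vertices is weakly satisfied with probability at least $T^{-2}$. So there are at most $\xi T^2|\mathcal E|=\eta|\mathcal E|/2$ such hyperedges. In total, at most $\eta|\mathcal E|$ hyperedges collide.

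Hence at least $r|U'|-\eta\gamma$ pairs $(u,e)$ have $u\in U'\cap e$ with $e$ not colliding. For such a pair, $\sum_xz_{(u,x)}\ge1$. So some $y\in\Sigma'$ satisfies
$$\sum_{x:\ \varphi_{e,u}(x)=y}z_{(u,x)}\ge1 .$$
In particular, $y\in\varphi_{e,u}(\Lambda_u)$. Since $e$ does not collide, all sources of $\Lambda$ in the penalty $(e,y)$ belong to $u$. This penalty is therefore active and has the required form. Different pairs $(u,e)$ give different penalties. ∎
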